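# Pricing Queries Without a Price Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In query-based pricing a seller prices $m$ base queries, and each of $n$ buyers is charged for the cheapest set of base queries that determines his own query. A random single price earns a $1/O(\log n+\log m)$ fraction of the optimal revenue in expectation. Syrgkanis and Gehrke made this guarantee deterministic, assuming an oracle that finds cheapest determining sets. We ask how much of their result survives when the seller can only *test* whether a given set determines a query.

Consider arbitrary monotone queries, $n\le m$ buyers, polynomially many tests and any $\rho\ge(2\log m)^4$. We show that the best worst-case probability of earning a $1/\rho$ fraction of the optimum is
$$\Theta\Big(\min\Big\{1,\ \frac{\log\rho\cdot\log\log\rho}{\log m}\Big\}\Big).$$
In particular, the best ratio attainable with constant probability is $m^{\Theta(1/\log\log m)}$. The lower bound is unconditional. Unless NP = RP, the constant-probability bound also holds for polynomial-time sellers who are given the queries as Boolean circuits. For deterministic sellers with polynomially many tests, the best ratio is $\min\{n,m\}$ up to factors polylogarithmic in $nm$.

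## 1. Introduction

A data marketplace cannot list a price for every query. In the framework of Koutris et al. [11], the seller lists prices for some base queries, and the pricing axioms fix all other prices. Syrgkanis and Gehrke [16] asked how the listed prices should be chosen, and gave deterministic schemes with a logarithmic approximation to the optimal revenue.

Their schemes rest on the *Polynomial Oracle Assumption*: a cheapest set of base queries determining a buyer's query can be found efficiently. This holds for chain queries, but the problem is NP-hard already for some conjunctive queries [11]. Checking one given set is much easier. When the base queries are selections, it takes polynomial time for every monotone query of polynomial data complexity [11].

There is reason to hope that checking is enough. The scheme that [16] derandomizes, due to Balcan, Blum and Mansour [1], draws one of only $O(\log nm)$ prices and never looks at the queries. However, its guarantee holds only in expectation, and most draws may earn almost nothing. A seller who cannot compute her revenue cannot try all the draws and keep the best.

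**Buyer and Pricing Model.** We use the model of [16]. Buyer $i$ has a known value $v_i$ for one query. He buys it if its derived price is at most $v_i$.

**Main Question.** *If the seller can test determinacy but has no price oracle, how much revenue can she secure, and with what probability?*

### Our Results

For arbitrary monotone queries, $n\le m$ and polynomially many tests, the answer depends strongly on the confidence required.

| Guarantee holds | Approximation ratio |
|---|---|
| in expectation | $O(\log m)$, by [1] |
| with a fixed probability in $(0,1)$ | $m^{\Theta(1/\log\log m)}$ (Theorems 6 and 9) |
| deterministically | $m$, up to polylogarithmic factors (Theorem 2) |

Our main result is the lower bound in the middle row. We construct a market in which any base prices make the buyers' prices cluster on few scales. We then multiply all these prices by a factor that the seller cannot learn. All buyers have the same value, and the bound holds even when the benchmark is the best single price. Assuming NP ≠ RP, the same market gives a lower bound for queries presented as circuits (Theorem 7).

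The $\log\log$ factor in this bound is necessary. We give a multi-price scheme that uses $O(n\log m)$ tests and matches the bound on the success probability, up to a constant factor, for every $\rho\ge(2\log m)^4$.

### Related Work

**Pricing of Relational Data.** The closest work is [16]. Chawla et al. [6] study revenue maximization for query pricing through explicitly given single-minded buyers. Wu et al. [18] obtain a logarithmic approximation for buyers with threshold utilities when arbitrage can be detected in polynomial time, an assumption similar to that of [16].

**Envy-Free Item Pricing.** Logarithmic guarantees for a single price appear in [9, 1, 3]. Chakraborty, Huang and Khanna [4] show that non-uniform prices can help when supply is limited. The hardness results of [8, 5] concern explicitly given buyers. There the oracle exists, so the hardness factor cannot exceed $O(\log nm)$.

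**Value and Demand Queries.** A determinacy test is a value query, and the oracle of [16] answers demand queries. The two are known to differ polynomially for welfare maximization [2, 12], and we borrow the standard hidden-set argument from that literature. In our problem no such separation exists for expected revenue, because of [1]. A hidden set also does not by itself stop the seller from hedging across buyers. We are not aware of earlier bounds on the success probability for this problem.

**Other Techniques.** Our clustering rule is inspired by winnowing [14] and deterministic coin tossing [7], with the added requirement of monotonicity. Umans [17] showed that the smallest accepted set of a monotone function given by a circuit is hard to approximate within polynomial factors. We obtain a similar gap by list decoding [10]. Our search for a witness combines multiplicative weights with the left-set method [13], in the spirit of work on membership comparability [15].

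## 2. Query Pricing Model

Identify the base queries with $[m]$. For $S\subseteq[m]$, let $f_i(S)=1$ if $S$ determines the query of buyer $i$, and $f_i(S)=0$ otherwise. The function $f_i$ is monotone. We assume $f_i(\emptyset)=0$ and $f_i([m])=1$, since other buyers never pay. For base prices $p\ge0$, write $p(S)=\sum_{b\in S}p_b$. The price quoted to buyer $i$ and the revenue are
$$c_i(p)=\min\{p(S):f_i(S)=1\},\qquad \mathcal R(p)=\sum_{i:\,c_i(p)\le v_i}c_i(p).$$

Every family of nonconstant monotone functions arises from a database. Take one unary relation $R$ that contains all of its possible values $[m]$, and let the base queries be its $m$ selections. Under instance-based determinacy, $S$ determines the Boolean query $f_i(R)$ exactly when $f_i(S)=1$.

Let $\mathrm{OPT}=\max_p\mathcal R(p)$ and $W=\sum_iv_i$. We write $H_k$ for the $k$-th harmonic number, and $\log$ has base 2. The analysis of the deterministic single price scheme in [16] gives the following.

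**Theorem 1 ([16]).** *Some pricing that gives all base queries the same price earns at least $W/H_{nm}$. Hence $W/H_{nm}\le \mathrm{OPT}\le W$.*

**Determinacy Tests.** Except in Section 4.5, the seller knows $n$, $m$ and the values, and learns about the queries only by asking for values $f_i(S)$. She may choose these tests adaptively. Our lower bounds in this model do not restrict her computation.

## 3. Deterministic Pricing

### 3.1 Charging for One Base Query

We begin with a preprocessing step that is used again in Section 5. Choose $v$ to maximize $vn'$, where $n'$ is the number of buyers with value at least $v$. The $i$-th largest value is at most $vn'/i$, so $vn'\ge W/H_n$. Retain these $n'$ buyers and rescale so that $v=1$.

The *critical index* of a retained buyer $i$ is the least $b$ with $f_i([b])=1$. Binary search finds it with $O(\log m)$ tests. To *charge for $b$* means to price the base queries before $b$ at $0$ and all others at $1$. Every buyer with critical index $b$ then pays exactly $1$. Charging for the most common critical index is therefore a $\min\{n,m\}H_n$-approximation.

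### 3.2 Derandomizing Without the Oracle

No deterministic scheme does much better.

**Theorem 2.** *Let $N=\min\{n,m\}\ge2$. Every deterministic seller making at most $\tau\ge2$ tests has approximation ratio $\Omega\big(N/(\log^2N\cdot\log\tau)\big)$.*

*Proof.* By padding with unused base queries and buyers of value zero, we may assume $n=m=N$. All values are $1$. Answer every test as if $f_k(S)=1$ exactly when $|S|\ge k$, and let $p$ be the output. Let $C$ be a largest set with $p(C)\le1$. We leave the buyers $k>|C|$ unchanged, so they do not buy.

For $k\le|C|$, put $d=|C|-k+1$ and $\ell=\ln(4\tau+4)$. The empty set, and every set rejected in a test for buyer $k$, misses at least $d$ elements of $C$. Include each element of $C$ in a set $Z_k$ independently with probability $\min\{1,\ell/d\}$. The probability that $Z_k$ lies inside one of these at most $\tau+1$ sets is at most $1/4$. The probability that $p(Z_k)>2\ell/d$ is at most $1/2$.

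Fix a $Z_k$ for which neither event occurs, and let $f_k$ also accept its supersets. All answers remain correct. Now $\mathcal R(p)\le2\ell H_N$, whereas $\mathrm{OPT}\ge N/H_{N^2}$ by Theorem 1. ∎

## 4. Hardness of Randomized Pricing

The adversary above acts after seeing the prices. Against a randomized seller it must commit first. A natural attempt is to multiply the sizes of all determining sets by a hidden factor. The seller may then hedge, by spreading the buyers' prices over many scales so that some buyers are priced well whatever the factor is. We build a market that limits such hedging.

Throughout this section $T=2^\kappa\ge512$, $\Delta\ge1$ is an integer, and
$$J=\lceil\log(\kappa+1)\rceil,\quad D=J\Delta,\quad \lambda=3D,\quad K=2\lambda+1,\quad \delta=\frac1{T^2(2\lambda+3)}.$$

### 4.1 A Monotone Clustering Rule

Think of a nondecreasing sequence as a pointer that passes the positions $1,\dots,T$. We delay each passage by at most $\lambda$ steps, so that the passages occur in few bursts. The rule must be monotone, because it will define determining sets.

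**Lemma 3.** *There is a coordinatewise nondecreasing function $\Psi:\mathbb R^{\lambda+1}\to\{0,\dots,T\}$, computable with $\mathrm{poly}(T,D)$ operations, with the following properties. Write $\Psi_s(w)=\Psi(w(s-\lambda),\dots,w(s))$. For every nondecreasing $w:\mathbb Z\to\mathbb R$:*

*(a) $|\{\theta\in[T]:\theta\le w(s-\lambda)\}|\le\Psi_s(w)\le|\{\theta\in[T]:\theta\le w(s)\}|$.*

*(b) Among any $D+1$ consecutive integers $s$, at most $18J+6$ have $\Psi_s(w)\ne\Psi_{s-1}(w)$.*

*Proof.* Let $\nu(x)$ be the exponent of $2$ in $x$, with $\nu(0)=\kappa$. For $0\le e\le\kappa$, let $x^{\uparrow e}$ and $x^{\downarrow e}$ denote $x$ rounded up and down to a multiple of $2^e$, and let
$$\pi(e)=\Delta\,(J-\nu(e+1))\in[0,D].$$
For $h:\{0,\dots,T\}\to\mathbb Z$ and $\theta\in[T]$, define
$$h^+(x)=\min_{\nu(x)\le e\le\kappa}\big(h(x^{\uparrow e})+\pi(e)\big),\qquad h^-(x)=\max_{\nu(x)\le e\le\kappa}\big(h(x^{\downarrow e})+3D-\pi(e)\big),$$
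$$\hat h(\theta)=\min_{(a,b]\ni\theta}\ \max\{h^-(a),h^+(b)\}.\tag{1}$$
The last minimum ranges over the dyadic intervals $(a,b]=(i2^e,(i+1)2^e]\subseteq(0,T]$.

The statement $\hat h(\theta)\le s$ unfolds into an AND/OR formula in statements $h(x)\le s-l$, with $0\le l\le\lambda$. Replace each of these by $w(s-l)\ge x$. Let $\Psi_s(w)$ be the number of $\theta\in[T]$ whose formula is then true. This defines a nondecreasing, efficiently computable $\Psi$.

Now let $w$ be nondecreasing. Each claim involves only finitely many terms of $w$, so we may assume that $w$ is unbounded above and below. Put $h(x)=\min\{s:w(s)\ge x\}$. Then $h$ is nondecreasing, $\Psi_s(w)=|\{\theta:\hat h(\theta)\le s\}|$, and
$$h(x)\le h^+(x)\le h(x)+D,\qquad h(x)+2D\le h^-(x)\le h(x)+3D.\tag{2}$$
Thus $\hat h(\theta)\ge h(\theta)$, and the interval $(\theta-1,\theta]$ shows that $\hat h(\theta)\le h(\theta)+\lambda$. This proves (a).

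For (b), fix a closed interval $I$ of length $D$. We bound the number of distinct values of $\hat h$ in $I$ in three steps.

*Step 1: a single chain.* A *chain* is the sequence $(a_e,b_e]$, $0\le e\le\kappa$, of the dyadic intervals of length $2^e$ that contain a fixed element of $[T]$. Put $y(e)=h(b_e)+\pi(e)$. Then
$$h^+(b_d)=\min_{e\ge\nu(b_d)}y(e),\qquad 3D-h^-(a_d)=\min_{e\ge\nu(a_d)}\big(-h(a_e)+\pi(e)\big).$$
Since $\nu(a_d)$ is nondecreasing in $d$, the value $h^-(a_d)$ is nonincreasing in $d$.

We claim that $h^+(b_d)$ takes at most $3J+1$ values in $I$. List these values as $y(e_1)<\dots<y(e_t)$, where each $e_i$ is the last index attaining the corresponding suffix minimum. Then $y(e)>y(e_i)$ for all $e>e_i$, and so $e_1<\dots<e_t$. For each $i<t$ there are two cases.

- If $\pi(e_{i+1})>\pi(e_i)$, then $y(e_{i+1})\ge y(e_i)+\Delta$.
- Otherwise $\nu(e_{i+1}+1)\ge\nu(e_i+1)$. The index $e=e_i+2^{\nu(e_i+1)}$ then satisfies $e\le e_{i+1}$ and $\pi(e)\le\pi(e_i)-\Delta$. Since $y(e)>y(e_i)$, we get $h(b_{e_{i+1}})\ge h(b_e)>h(b_{e_i})+\Delta$.

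The sequences $y(e_i)$ and $h(b_{e_i})$ are nondecreasing and lie in intervals of length $D$ and $2D$ respectively. Hence $t-1\le3D/\Delta=3J$. The same argument, applied to the nondecreasing sequence $-h(a_e)$, shows that $h^-(a_d)$ takes at most $3J+1$ values in $I$.

*Step 2: only heavy intervals matter.* Call $(a,b]$ *heavy* if $h(b)-h(a)\ge D$, and *light* otherwise. By (2), a light interval has $h^+(b)<h^-(a)$. We claim that $\hat h(\theta)$ equals $h^-(a)$ or $h^+(b)$ for some dyadic $(a,b]$ that is heavy or equal to $(0,T]$.

Let $(a,b]$ be the largest minimizer in (1), and suppose it is light and differs from $(0,T]$. Then $\hat h(\theta)=h^-(a)$. Its parent $(a',b']$ has $h^-(a')\le h^-(a)$ by Step 1. If the parent were light, or if $b'=b$, it would be a larger minimizer. So the parent is heavy and $a'=a$, which proves the claim.

*Step 3: few chains suffice.* Consider the heavy dyadic intervals with $h^+(b)\in I$. By (2), their values $h(b)$ lie in an interval of length $2D$. For two disjoint heavy intervals these values differ by at least $D$, so at most three of the intervals are pairwise disjoint. Dyadic intervals are nested or disjoint, so three chains cover all of them together with $(0,T]$. The same holds for the heavy intervals with $h^-(a)\in I$.

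By Steps 1 and 2, $\hat h$ takes at most $6(3J+1)$ values in $I$. ∎

### 4.2 Making the Rule Robust

The market will feed the rule slightly inaccurate inputs. To absorb the errors, we mix in a small moving average. For $u:\mathbb Z\to\mathbb R$, let
$$\tilde u(i)=(T-1)\,u(i)+\frac1{2\lambda+3}\sum_{|l|\le\lambda+1}u(i+l),\qquad \Phi_s(u)=\Psi_s(\tilde u).$$
Then $\Phi_s(u)$ is a nondecreasing function of $(u(s+l))_{|l|\le K}$, and it is the same function for every $s$. By Lemma 3(a), it equals $0$ on the all-zero input and $T$ on the all-one input. Call $s$ *exposed* for $u$ if
$$\Phi_s(u+\delta)-\Phi_{s-1}(u-\delta)>2.$$

**Lemma 4.** *If $u:\mathbb Z\to[0,1]$ is nondecreasing, then at most $72J$ of any $D-1$ consecutive integers are exposed.*

*Proof.* Adding $\pm\delta$ to $u$ adds $\pm T\delta$ to $\tilde u$. Suppose first that $u(s)-u(s-1-\lambda)\le1/T$. Then the interval $\big(\tilde u(s-1-\lambda)-T\delta,\ \tilde u(s)+T\delta\big]$ has length at most $(T-1)/T+1+2T\delta\le2$. It contains at most two integers, so $s$ is not exposed by Lemma 3(a).

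Otherwise, for every $i$ with $s-1-\lambda\le i\le s+1$,
$$\tilde u(i)-\tilde u(i-1)\ge\frac{u(i+\lambda+1)-u(i-\lambda-2)}{2\lambda+3}\ge\frac{u(s)-u(s-1-\lambda)}{2\lambda+3}>T\delta.$$
Monotonicity now gives $\Phi_s(u+\delta)\le\Psi_{s+1}(\tilde u)$ and $\Phi_{s-1}(u-\delta)\ge\Psi_{s-2}(\tilde u)$. So if $s$ is exposed, then $\Psi_i(\tilde u)\ne\Psi_{i-1}(\tilde u)$ for some $i\in\{s-1,s,s+1\}$. By Lemma 3(b), at most $3(18J+6)\le72J$ of the given integers are exposed. ∎

### 4.3 The Market

Let $g$ be a nonconstant monotone Boolean function on the subsets of a set of size $r^2$. Let $t(g)$ be the size of its smallest accepted set. This size will be the hidden factor.

Put $\Gamma=T^{11}$ and $M=\Gamma^{2K}r^2$. Assume $D\le T$, and let $q\ge\Gamma M$ be a prime. Since $K+2\le9T$ and $1/\delta\le T^4$, we have
$$\Gamma\ge32(K+1)T/\delta^2.\tag{3}$$

**Base queries.** These are the $q^2$ points of the plane $\mathbb F_q^2$. From each of the $q+1$ parallel classes of lines, form $\lfloor q/M\rfloor$ disjoint *batches* of $M$ lines. There are at least $q^2/(2M)$ batches.

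Split each batch into $\Gamma^{2K}$ blocks of $r^2$ lines, and identify each block with the ground set of $g$. For $|l|\le K$, call a set of lines of the batch *$l$-good* if $g$ accepts its intersection with each of the first $\Gamma^{K-l}$ blocks. The smallest $l$-good set has $\Gamma^{K-l}t(g)$ lines.

**Buyers.** Fix a batch and a set $S$ of points. Let $\mu_S(l)$ be the largest $x\in\{0,1/q,\dots,1\}$ such that the lines of the batch containing at least $xq$ points of $S$ form an $l$-good set. For each $\theta\in[T]$ the batch has one buyer, whose query is determined by $S$ exactly when
$$\Phi_0(\mu_S)\ge\theta.$$
This condition is monotone in $S$. It fails for the empty set and holds for the whole plane. Every buyer has value $v=\delta qr\Gamma^K/4$. There are at most $T(q+1)q/M\le q^2$ buyers. A test can be answered with at most $(q+1)\Gamma^{2K}\le q^2$ evaluations of $g$.

For prices $p$, let $u(s)$ be the fraction of points whose price is at most $\Gamma^s$. Define
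$$\Lambda(p)=\{j\in\{0,\dots,D-2\}:\ -j\text{ is exposed for }u\}.$$
This list does not depend on $g$, and $|\Lambda(p)|\le72J$ by Lemma 4. The next lemma says that the seller does well only if her list contains the hidden exponent.

**Lemma 5.** *If $t(g)=r\Gamma^j$ with $j\in\{0,\dots,D-2\}\setminus\Lambda(p)$, then $\mathcal R(p)\le4W/T$.*

*Proof.* Put $s=-j$. Call a batch *typical* if, for each of its lines and each integer $i\in[s-1-K,s+K]$, the fraction of the line's points with price at most $\Gamma^i$ is within $\delta/2$ of $u(i)$.

Let $A$ be any set of points, and let $X$ be the number of points of $A$ on a uniformly random line. Two points lie on exactly one of the $q^2+q$ lines. Hence $\mathbb EX=|A|/q$ and $\mathbb E[X(X-1)]\le(\mathbb EX)^2$, so $\mathrm{Var}\,X\le q$. By Chebyshev's inequality, at most $8q/\delta^2$ lines have $|X-\mathbb EX|>\delta q/2$. By (3), the fraction of atypical batches is therefore at most
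$$(2K+2)\cdot\frac{8q}{\delta^2}\cdot\frac{2M}{q^2}\le\frac1T.$$
These batches contribute at most $W/T$. Now fix a typical batch.

*Buyers with $\theta\le\Phi_{s-1}(u-\delta)$ pay little.* For each $l$, take a smallest $l$-good set, and buy all points on its lines whose price is at most $\Gamma^{s-1+l}$. This costs at most $r\Gamma^{j+K-l}\cdot q\Gamma^{s-1+l}=qr\Gamma^{K-1}$. The union $S$ of these purchases has $\mu_S(l)\ge u(s-1+l)-\delta$ for all $l$, so it serves all these buyers. By (3), it costs at most $(2K+1)qr\Gamma^{K-1}\le v/T$.

*Buyers with $\theta>\Phi_s(u+\delta)$ do not buy.* A set $S$ that serves such a buyer has $\mu_S(l)>u(s+l)+\delta$ for some $l$. Then at least $r\Gamma^{j+K-l}$ disjoint lines each contain at least $\delta q/2$ points of $S$ with price above $\Gamma^{s+l}$. Hence $p(S)\ge\delta qr\Gamma^K/2>v$.

Since $s$ is not exposed, at most two buyers of the batch fall in neither group. The batch thus yields at most $3v$ out of its total value $Tv$. Typical batches contribute at most $3W/T$. ∎

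### 4.4 The Lower Bound

**Theorem 6.** *Let $m$ be sufficiently large and let $\rho\ge\log m$. For every randomized seller making at most $2^{m^{1/20}}$ tests, there is an instance with $m$ base queries and at most $m$ buyers, all of equal value, on which*
$$\Pr\big[\mathcal R(p)\ge\mathrm{OPT}/\rho\big]=O\Big(\frac{\log\rho\cdot\log\log\rho}{\log m}\Big).$$
*The same holds with the revenue of the best single price in place of $\mathrm{OPT}$.*

*Proof.* Let $T$ be a power of two in $[\rho^3,4\rho^3]$. Let $\Delta$ be the largest integer with $\Gamma^{J\Delta}\le m^{1/100}$. Then
$$\frac1{\Delta+1}<\frac{100J\log\Gamma}{\log m}=O\Big(\frac{\log\rho\cdot\log\log\rho}{\log m}\Big),\tag{4}$$
so there is nothing to prove if $\Delta=0$.

Choose primes $r\in[m^{1/10},2m^{1/10}]$ and $q\in[\sqrt m/2,\sqrt m]$. We have $D\le\log m\le T$ and $\Gamma M\le\Gamma^{15D}r^2\le4m^{0.35}\le q$, so the market of Section 4.3 is defined. Pad it with unused base queries to a total of $m$. Note also that $\Gamma^D\le\sqrt r$.

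Draw $j$ uniformly from $\{0,\dots,D-2\}$, and then a uniformly random set $Z\subseteq[r^2]$ of size $r\Gamma^j$. Let $g_0$ accept the sets of size greater than $r^2/2$. Let $g_Z$ accept these sets and also the supersets of $Z$, so that $t(g_Z)=r\Gamma^j$. The instance is the market of $g_Z$.

Fix the seller's coins and run her on the market of $g_0$. Her tests and her output $p$ are independent of $(j,Z)$. A fixed set of size at most $r^2/2$ contains $Z$ with probability at most $2^{-r}$. Hence her run on the market of $g_Z$ is identical, except with probability at most $m\,2^{m^{1/20}-r}\le1/m$. Moreover,
$$\Pr[j\in\Lambda(p)]\le\frac{72J}{D-1}\le\frac{144}{\Delta}.$$
Outside these two events, Lemma 5 gives $\mathcal R(p)\le4W/T<W/(\rho H_{nm})$. By Theorem 1, this is less than a $1/\rho$ fraction of the best single-price revenue. Averaging over the coins yields one fixed pair $(j,Z)$ with success probability at most $144/\Delta+1/m$. Now apply (4). ∎

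In particular, any fixed success probability $\varepsilon>0$ requires $\rho\ge m^{\Omega(\varepsilon/\log\log m)}$.

### 4.5 Explicitly Given Queries

Showing the queries to the seller does not remove this barrier. Suppose each $f_i$ is given as a Boolean circuit. The circuit may use negations, but is promised to compute a monotone function. Determinacy is then decidable in polynomial time.

We use the list-decoding theorem of Guruswami and Sudan [10]: given $X\subseteq\mathbb F_r^2$ and $1\le N<r$, one can list in deterministic time $\mathrm{poly}(r)$ all polynomials of degree at most $N$ whose graphs contain more than $\sqrt{N|X|}$ points of $X$.

**Theorem 7.** *For every $\varepsilon>0$ there is $c>0$ with the following property. If a randomized polynomial-time seller earns $\mathrm{OPT}/m^{c/\log\log m}$ with probability at least $\varepsilon$ on all such instances with large $m$ and at most $m$ buyers of equal value, then NP = RP. If she is deterministic, then P = NP.*

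*Proof.* Let $\varphi$ be a Boolean formula on $N$ variables, with $N$ large. Put $m=N^{20}$ and $\rho=m^{c/\log\log m}$, and take the parameters from the proof of Theorem 6. By (4), a small enough $c$ ensures $144/\Delta\le\varepsilon/4$.

View an assignment $a$ as an integer in $[0,2^N)$. Let $G_a\subseteq\mathbb F_r^2$ be the graph of the polynomial whose coefficients are the bits of $a$. Given a nondecreasing map $j$ from assignments to $\{0,\dots,D-2\}$, specified by its breakpoints, let $g$ accept $X\subseteq\mathbb F_r^2$ if

- $|X|\ge r^{3/2}$, or
- some satisfying assignment $a$ has $G_a\subseteq X$ and $|X|\ge r\Gamma^{j(a)}$.

The function $g$ is monotone and nonconstant. It is computable in polynomial time by list decoding, since $|X|<r^{3/2}$ and $N\le\sqrt r$ imply $\sqrt{N|X|}<r=|G_a|$. So we can construct circuits for its market in polynomial time. If $\varphi$ is satisfiable and $a^*$ is its least satisfying assignment, then $t(g)=r\Gamma^{j(a^*)}$. As in Theorem 6, the seller's success then implies $j(a^*)\in\Lambda(p)$.

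Give every assignment weight $1$, and repeat the following for $R=\lceil8N/\varepsilon\rceil$ rounds.

1. Let $F(a)$ be the fraction of the total weight on assignments smaller than $a$. Put $j(a)=\lfloor(D-1)F(a)\rfloor$. Each nonempty level set of $j$ is an interval. Check whether its last element satisfies $\varphi$.
2. Run the seller on the market of the corresponding $g$, and compute $\Lambda(p)$.
3. Double the weight of each $a$ with $j(a)\in\Lambda(p)$, except for the last elements just checked.

Accept if some check found a satisfying assignment. The weights are piecewise constant with $O(RD)$ pieces, so the procedure takes polynomial time. It never accepts an unsatisfiable formula.

Without its last element, a level set carries at most a $1/(D-1)$ fraction of the weight. So each round multiplies the total weight by at most $1+72J/(D-1)\le1+\varepsilon/4$.

Suppose $\varphi$ is satisfiable. In each round the seller succeeds with conditional probability at least $\varepsilon$. By the Chernoff bound, with probability at least $1-e^{-N}$ she succeeds in at least $\varepsilon R/2$ rounds. If $a^*$ were never checked, each success would double its weight, giving
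$$2^{\varepsilon R/2}\le2^Ne^{\varepsilon R/4}.$$
This is false for $\varepsilon R\ge8N$, so we accept. A deterministic seller succeeds in every round and makes the whole procedure deterministic. ∎

## 5. A Matching Multi-Price Scheme

We now show that Theorem 6 cannot be improved. The reason is that no monotone rule clusters much better than the rule of Lemma 3. If the window is short compared with $\log\log$ of the resolution, then a suitable random input makes every monotone rule move.

### 5.1 Every Monotone Rule Moves

Fix integers $2\le L\le k$, and put $E=8^k$ and $\omega=2^{-3E^3}$. Draw independently and uniformly
$$\sigma\in\{1,8,\dots,8^{k-1}\},\qquad d\in\{0,\dots,E^3-1\},\qquad z\in\omega\mathbb Z\cap[0,\tfrac12).$$
For $l\in[L]$, define
$$u'_l=z+\omega2^{d+8l\sigma},\qquad u_l=z+\omega2^{d+4\sigma+8l\sigma}.\tag{5}$$
The tuples interlace: $u'_1\le u_1\le u'_2\le\dots\le u'_L\le u_L$. Every exponent $y$ used below is an integer in $[0,2E^3]$. Hence $\omega2^y\le2^{-E^3}$, and all tuples lie in $[0,1]^L$.

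**Lemma 8.** *Let $F$ be a coordinatewise nondecreasing function on the sorted tuples in $[0,1]^L$, with $x_1-\omega<F(x)\le x_L$ for all $x$. Then $\Pr[F(u)-F(u')\ge\omega]\ge1-2L/k$.*

*Proof.* Let $U$ be either $u$ or $u'$, and write $U_l=z+\omega2^{y_l}$. For $1\le l<L$, say that $U$ *strays at $l$* if
$$\omega2^{y_l+\sigma}<F(U)-z\le\omega2^{y_l+7\sigma}.$$
We first show that straying is rare. For $s\in\{1,8,\dots,8^k\}$, let $B_l(s;z,y)$ be the condition
$$F\big(\underbrace{z,\dots,z}_{l},\ z+\omega2^{y+s},\ z+\omega2^{y+2s},\ \dots,\ z+\omega2^{y+(L-l)s}\big)>z+\omega2^y,$$
and let $\beta_l(s)=\Pr_{z,d}[B_l(s;z,d)]$. Fix $\sigma$. Monotonicity gives two implications.

- If $F(U)>z+\omega2^{y_l+\sigma}$, then $B_l(8\sigma;U_l,y_l)$ holds. Indeed, the tuple in this condition dominates $U$, and its threshold is $z+\omega2^{y_l+1}$.
- If $B_l(\sigma;z,y_l+7\sigma)$ holds, then $F(U)>z+\omega2^{y_l+7\sigma}$. Indeed, $U$ dominates the tuple in this condition, because $7+i\le8i$ for $i\ge1$.

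Each of the pairs $(U_l,y_l)$ and $(z,y_l+7\sigma)$ arises from $(z,d)$ by two shifts. The second coordinate moves by a fixed integer of size at most $2LE$. Given $d$, the first coordinate moves by a fixed multiple of $\omega$ of size at most $2^{-E^3}$. So each pair is within total variation distance $2L/E^2+2\cdot2^{-E^3}\le3k/E^2$ of $(z,d)$. Consequently,
$$\Pr[U\text{ strays at }l\mid\sigma]\le\beta_l(8\sigma)-\beta_l(\sigma)+6k/E^2.$$
The average over $\sigma$ telescopes. Summing over $l$, the probability that $U$ strays anywhere is at most $(L-1)/k+6k^2/E^2\le L/k$.

With probability at least $1-2L/k$, neither tuple strays. For a tuple $U$ that does not stray, the bounds $U_1-\omega<F(U)\le U_L$ give
$$\omega2^{y_l-\sigma}<F(U)-z\le\omega2^{y_l+\sigma}\quad\text{for some }l\in[L].$$
The exponents $y_l$ are congruent to $d$ modulo $8\sigma$ for $u'$, and to $d+4\sigma$ for $u$. The two resulting ranges are therefore at distance at least $\omega$. Since $F(u)\ge F(u')$, the lemma follows. ∎

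### 5.2 The Scheme

**Algorithm 1: Randomized Multi-Price Scheme.** *Parameters:* $2\le L\le k$.

1. Retain $n'$ buyers, rescale, and find their critical indices, as in Section 3.1.
2. If some index is critical for at least $\omega n'$ buyers, charge for it and stop.
3. For $b\in[m]$, let $\xi_b$ be the fraction of retained buyers whose critical index is at most $b$. Let $G=\lceil m^{1/(L-1)}\rceil$.
4. Draw $u$ as in (5). Price base query $b$ at $G^{l-L}$, where $l$ is the least index with $\xi_b\le u_l$, or $l=L+1$ if there is none.

**Theorem 9.** *With $O(n\log m)$ tests and polynomial time, a seller can achieve either of the following guarantees.*

*(i) For any fixed $\eta\in(0,1)$ and sufficiently large $m$, she earns at least $W/\big(H_n\,m^{O(1/(\eta\log\log m))}\big)$ with probability at least $1-\eta$.*

*(ii) For sufficiently large $m$ and any given $\rho\ge\log^4(nm)$, she earns at least $W/\rho$ with probability $\Omega\big(\min\{1,\ \log\rho\cdot\log\log\rho/\log m\}\big)$.*

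*Proof.* We claim that, with probability at least $1-2L/k$, Algorithm 1 quotes a price in $(1/G,1]$ to at least $\omega n'$ retained buyers. This is clear if it stops in Step 2.

Otherwise the numbers $0,\xi_1,\dots,\xi_m=1$ increase in steps smaller than $\omega$. So for $y\in[0,1]$, the fraction of retained buyers served by the prefix $\{b:\xi_b\le y\}$ lies in $(y-\omega,y]$.

For a sorted tuple $x$, let $p^x$ be the pricing of Step 4 with $x$ in place of $u$. Let $F(x)$ be the fraction of retained buyers with $c_i(p^x)\le1$. Raising $x$ lowers prices, so $F$ is nondecreasing. The base queries of level $l=1$ cost at most $mG^{1-L}\le1$ in total, so $F(x)>x_1-\omega$. Those of level $L+1$ cost more than $1$ each, so $F(x)\le x_L$. Thus Lemma 8 applies.

Interlacing gives $p^u\le p^{u'}\le Gp^u$. A fraction $F(u)-F(u')$ of the retained buyers therefore satisfies
$$c_i(p^u)\le1<c_i(p^{u'})\le Gc_i(p^u).$$
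The claim now follows from Lemma 8.

For (i), take the largest $k$ with $1/\omega\le2^{\sqrt{\log m}}$, so that $k=\Theta(\log\log m)$. Take $L=\lfloor\eta k/2\rfloor$. With probability at least $1-\eta$ the revenue is at least $\omega W/(GH_n)$, as required.

For (ii), take the largest $k$ with $1/\omega\le\rho^{1/4}$, so that $k=\Theta(\log\log\rho)$. Take $L=\lfloor k/4\rfloor$, $A=\lfloor\rho^{1/4}\rfloor$ and $I=\lceil\log G/\log A\rceil\le\log m$. Run Algorithm 1 and multiply all prices by $A^i$, where $i$ is uniform in $\{0,\dots,I-1\}$.

The event of the claim has probability at least $1/2$. When it occurs, one of the $I$ ranges $(A^{-i-1},A^{-i}]$ contains the prices of at least $\omega n'/I$ retained buyers. We choose that $i$ with probability $1/I$, and then earn at least
$$\frac{\omega W}{AIH_n}\ge\frac{W}{\sqrt\rho\,\log^2(nm)}\ge\frac W\rho.$$
Finally, $I=O\big(1+\log m/(\log\rho\cdot\log\log\rho)\big)$. ∎

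## 6. Discussion and Conclusions

Theorems 6 and 9 determine the best success probability up to a constant factor, for $n\le m$ and $\rho\ge(2\log m)^4$. For general monotone queries, the oracle of Syrgkanis and Gehrke therefore cannot be weakened to a determinacy test. Doing so raises the deterministic ratio from logarithmic to nearly linear. Even a guarantee that holds one time in a hundred needs ratio $m^{\Omega(1/\log\log m)}$.

Our hard instances use specially constructed monotone Boolean queries. They do not affect chain queries, for which the oracle exists. Algorithm 1 serves to show that the lower bound is tight, and its constants are far too large for practical use.

## 7. Future Directions

The main open case is that of fixed conjunctive queries with projections. Their prices can be hard to compute, but we do not know whether they can express a market like that of Section 4.3. It would also be interesting to find the exact ratio when the failure probability tends to zero with $m$, which is the range between Theorems 9 and 2.
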